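# A Superexponential Lower Bound on Graphs for Recurrence Properties in Linear Time Mu-Calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Duan and Tian proposed to describe the models of a guarded formula $\phi$ of linear time $\mu$-calculus ($\nu$TL) by a marked graph with $2^{O(|\phi|)}$ nodes, and so to decide satisfiability in time $2^{O(|\phi|)}$. We show that such graphs fail to exist even on a class of formulas where this time bound is achievable. We construct guarded formulas of length $O(n)$ and alternation depth two that define recurrence (deterministic Büchi) properties, and for which every equivalent nondeterministic automaton has $2^{\Omega(n\log n)}$ states, even with a Muller condition on edges. This is optimal up to the constant in the exponent. On the other hand, for guarded formulas of bounded alternation depth that are promised to define recurrence properties, we decide satisfiability in time $2^{O(|\phi|)}$.

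## 1 Introduction

Adding least and greatest fixpoints to the next operator gives linear time $\mu$-calculus ($\nu$TL) [2], a logic that defines exactly the $\omega$-regular properties. Its satisfiability and model checking problems are PSPACE-complete [3]. Procedures for them usually build a finite graph whose accepting paths describe the models of a formula, and the size of this graph governs their cost.

Vardi [3] obtains the time bound $2^{O(|\phi|^4)}$. Kaivola [4], Bradfield, Esparza and Mader [5], and Dax, Hofmann and Lange [6] reach $2^{O(|\phi|^2\log|\phi|)}$. Liu, Duan and Tian [1] claim $2^{O(|\phi|)}$ for guarded formulas. Their Present Future form Graph (PFG) has $2^{O(|\phi|)}$ nodes, and a path is accepted according to the marks on the edges of its loop.

Michel [7], Löding [8] and Yan [9] show that complementing a Büchi automaton with $n$ states can cost $2^{\Omega(n\log n)}$ states, so one should not expect such small graphs for all formulas. These lower bounds leave out the *recurrence* properties, a class that includes safety, guarantee and response properties [11]. Indeed, Boker and Kupferman [10] prove that the cost falls to $2^{O(n)}$ whenever the complement is a recurrence property. One may therefore hope to repair the PFG at least on this class.

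We show that the graph cannot be repaired there, although the time bound can. Our contributions are the following.

- We construct guarded formulas $\phi_n$ of length $O(n)$ and alternation depth two that define recurrence properties. They use a fixed number of propositions and fixpoint operators (Theorem 2).
- We prove that a graph accepting the models of $\phi_n$ needs $2^{\Omega(n\log n)}$ nodes, whatever condition is imposed on the set of edges used infinitely often (Theorem 7). In particular, no choice of marks makes the model checking theorem of [1] correct (Corollary 8).
- For guarded formulas of bounded alternation depth, we decide satisfiability in time $2^{O(|\phi|)}$ if $\phi$ defines a recurrence property. If $\phi$ defines a persistence property, we model check a structure with $|R|$ transitions in time $|R|\cdot2^{O(|\phi|)}$ (Theorem 13). For obligation properties, single-exponential time suffices at every alternation depth (Theorem 14).

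Thus, for guarded recurrence formulas of alternation depth two, building an equivalent nondeterministic automaton is superpolynomially slower in the worst case than deciding satisfiability. This separation uses no complexity assumption. We do not settle whether *all* guarded formulas can be decided in time $2^{O(|\phi|)}$. Disproving that would separate P from PSPACE.

Section 2 fixes notation. Section 3 constructs the formulas and Section 4 proves the lower bound. Section 5 gives the decision procedure. Sections 6 and 7 discuss earlier work and open cases.

## 2 Preliminaries

### 2.1 Syntax and Semantics of $\nu$TL

Formulas over a finite set $\mathcal P$ of propositions are given by
$$\phi::=p\mid\neg p\mid X\mid\phi\vee\phi\mid\phi\wedge\phi\mid\bigcirc\phi\mid\mu X.\phi\mid\nu X.\phi .$$
They have the usual semantics on infinite words over $2^{\mathcal P}$. We write $L(\phi)$ for the set of words that satisfy $\phi$ at position $0$, and $|\phi|$ for the number of nodes of the syntax tree.

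Each variable is bound once. A formula is *guarded* if a $\bigcirc$ lies between every occurrence of a variable and its binder. Apart from subformulas, all our formulas are closed and guarded. Negation of a closed formula is defined by duality, and $\to$ is the usual abbreviation. For closed $\psi$, put $\mathsf G\psi=\nu W.(\psi\wedge\bigcirc W)$ and $\mathsf F\psi=\mu W.(\psi\vee\bigcirc W)$, with $W$ fresh.

A *priority assignment* maps $\nu$-variables to even numbers and $\mu$-variables to odd numbers. The priority of $X$ must be at least that of $Y$ whenever $X$ is free in the fixpoint formula binding $Y$. The *index* of $\phi$ is the least $d$ for which the priorities $0,\dots,d$ suffice. It is at most the alternation depth, and an optimal assignment is found greedily from the inside out.

### 2.2 Evaluation Game

Let $Q$ be the set of nodes of the syntax tree, with root $q_0$. The game on a word $w$ has positions $(q,i)\in Q\times\mathbb N$.

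Eve chooses a child at a disjunction, and Adam does so at a conjunction. A node $\bigcirc$ passes to its child and increments $i$. A binder passes to its child, and a variable passes to its binder. At a literal the play ends, and Eve wins iff the literal is true at $i$. Variables carry their priorities, and all other nodes carry $0$. Eve wins an infinite play iff the largest priority seen infinitely often is even.

The *type* $\tau(w)$ is the set of $q$ such that Eve wins from $(q,0)$. It is standard that $w\in L(\phi)$ iff $q_0\in\tau(w)$; see [13].

### 2.3 Classes of Properties

A set of infinite words is *open* if each member has a finite prefix all of whose extensions are members. A *recurrence* property is a countable intersection of open sets. An $\omega$-regular language is a recurrence property iff a deterministic Büchi automaton accepts it [12]. A *persistence* property is the complement of a recurrence property. An *obligation* property belongs to both classes [11]. These are conditions on $L(\phi)$ and do not restrict the syntax of $\phi$.

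### 2.4 Muller Graphs

**Definition 1.** A *Muller graph* is a finite directed multigraph with a set of initial nodes, a set of letters on each edge, and a family $\mathcal F$ of sets of edges. A path *reads* a word if each letter belongs to the label of the corresponding edge. A word is *accepted* if it is read by a path that starts at an initial node and whose set of infinitely often used edges lies in $\mathcal F$.

**Example 1.** Nondeterministic Büchi, parity, Rabin and Streett automata are Muller graphs. So is a PFG, since the $\nu$-path condition of [1] depends only on the set of edges in the loop.

## 3 A Family of Recurrence Formulas

Fix $n\ge2$ and let $[n]=\{1,\dots,n\}$. Permutations in $\mathrm{Sym}(n)$ act on the right and are multiplied from left to right. We write $\pi^g=g^{-1}\pi g$.

### 3.1 Encoding Permutations

There are 80 *sorts*, in the cyclic order
$$A_1,B_1,C_1,D_1,\ A_2,B_2,C_2,D_2,\ \dots,\ A_{20},B_{20},C_{20},D_{20}.$$
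We use a proposition $p_s$ for each sort $s$, and four further propositions $\mathit{hd},\mathit{end},r,l$. A word is cut into *frames* of $n$ letters. The positions in a frame are its *places* $1,\dots,n$.

**Definition 2.** A word is *well formed* if the following hold.

1. The proposition $\mathit{end}$ holds exactly at the last place of each frame.
2. Exactly one $p_s$ holds at each position. The $p_s$ and $\mathit{hd}$ are constant on each frame. Thus every frame has a sort, and we call it a *header* if $\mathit{hd}$ holds on it.
3. The first frame is a header of sort $A_1$, and there are infinitely many headers. Each later header advances the sort by one, and every other frame keeps the sort of its predecessor.
4. The proposition $l$ is false at position $0$, and holds at $i+1$ iff $r$ holds at $i$. The proposition $r$ never holds together with $l$, $\mathit{hd}$ or $\mathit{end}$.

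Let $\beta_1=\mathit{end}$ and $\beta_{i+1}=\neg\mathit{end}\wedge\bigcirc\beta_i$. Condition 1 is expressed by $\beta_n\wedge\mathsf G(\mathit{end}\to\bigcirc\beta_n)$. Given condition 1, the others are expressed by a fixed formula built with $\bigcirc$, $\mathsf G$ and $\mathsf F$. Call the conjunction $\mathit{wf}_n$.

The *value* of a frame is the permutation that exchanges $j$ and $j+1$ whenever $r$ holds at place $j$. These transpositions are disjoint, and headers have value $1$. A *slot* consists of a header and the frames that follow it before the next header. Its value is the product of the values of its frames. Every permutation is the value of some slot.

A *round* consists of 80 consecutive slots, of sorts $A_1$ to $D_{20}$. We write $A_{t,k},B_{t,k},C_{t,k},D_{t,k}$ for the values of the slots in round $t\ge0$.

**Example 2.** Let $n=3$. Take a header, then a frame with $r$ at place 1, then a frame with $r$ at place 2. This slot has value $(1\,2)(2\,3)=(1\,3\,2)$.

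### 3.2 Testing Products

**Definition 3.** A *test* is a pair $(U,K)$ of sets of sorts with $\emptyset\ne K\subseteq U$. Its *gates* are the headers whose sort is in $K$. Its $i$-th *product* $\rho_i$ is the product of the values of the frames with sort in $U$ that lie between gates $i$ and $i+1$.

Put $u=\bigvee_{s\in U}p_s$ and $c=\mathit{hd}\wedge\neg\mathit{end}\wedge\bigvee_{s\in K}p_s$. Define
$$
\begin{aligned}
\theta_{U,K}=\mathsf G\,\mu X.\nu Y.\big[\,&(c\to\bigcirc X)\ \wedge\ ((u\wedge r)\to\bigcirc^{n+1}Y)\\
&\wedge\ ((u\wedge l)\to\bigcirc^{n-1}Y)\ \wedge\ (\neg(u\wedge(r\vee l))\to\bigcirc^{n}Y)\,\big].
\end{aligned}
$$

**Lemma 1.** *A well-formed word satisfies $\theta_{U,K}$ iff $\rho_i=1$ for all but finitely many $i$.*

*Proof.* Eve wins at an implication whose premise is false. If the premise is true, she must choose the conclusion. So Adam, by choosing conjuncts, traces a sequence of word positions, which we call a *thread*. It has two kinds of steps.

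- A step through $Y$ goes from place $j$ of a frame to place $jg$ of the next frame. Here $g$ is the value of the frame if its sort is in $U$, and $g=1$ otherwise.
- A step through $X$, called a *climb*, goes from place $j<n$ of a gate to place $j+1$ of the same gate.

The formula holds iff no thread, from any position, climbs infinitely often. A thread that leaves gate $i$ at place $j$ enters gate $i+1$ at place $j\rho_i$.

($\Leftarrow$) Once all remaining products are $1$, a thread can climb at most $n-1$ more times.

($\Rightarrow$) Suppose that infinitely many products differ from $1$. Let $a$ be the least place moved by infinitely many of them. Start a thread at place $a$ of a gate after which no product moves a smaller place.

Whenever the thread enters gate $i$ at place $a$, the place $b=a\rho_i^{-1}$ satisfies $b\ge a$, and $b>a$ if $\rho_i$ moves $a$. Let the thread climb to $b$ and leave the gate. It then enters the next gate at $a$ again. This thread climbs infinitely often. $\Box$

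### 3.3 The Formula

We use five tests, with the convention $B_{t,21}=B_{t+1,1}$. Unless restricted, $k$ ranges over $1,\dots,20$.

| Test | $U$ | $K$ | Equations for round $t$ |
|---|---|---|---|
| 0 | $B_1$ | $B_1$ | $B_{t,1}=1$ |
| 1 | all $A_k,C_k$ | all $A_k$ | $A_{t,k}C_{t,k}=1$ |
| 2 | $B_k,D_k$ for $k<20$ | $B_k$ for $k<20$ | $B_{t,k}D_{t,k}=1$ for $k<20$ |
| 3 | all $B_k,D_k$ | all $D_k$ | $D_{t,k}B_{t,k+1}=1$ |
| 4 | all $A_k,B_k,C_k$, and $D_{20}$ | $A_1$ | $\big(\prod_{k=1}^{20}A_{t,k}B_{t,k}C_{t,k}\big)D_{t,20}=1$ |

The left sides of the equations are exactly the products of the tests. A round is *clean* if the equation of test 0 holds. It is *consistent* if all equations of tests 1–4 hold. In a consistent round we have $B_{t,1}=\dots=B_{t,20}$, and
$$B_{t+1,1}=\prod_{k=1}^{20}C_{t,k}^{-1}\,B_{t,1}\,C_{t,k}. \tag{1}$$
Hence a clean and consistent round is followed by a clean round.

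Let $\theta_i$ be the formula of test $i$, and put
$$\phi_n=\mathit{wf}_n\wedge(\theta_0\vee\neg\theta_1\vee\neg\theta_2\vee\neg\theta_3\vee\neg\theta_4).$$

**Theorem 2.** *The formula $\phi_n$ is guarded and has length $O(n)$, alternation depth two and index two. Its numbers of propositions and fixpoint operators do not depend on $n$. Its models are the well-formed words in which infinitely many rounds are clean or inconsistent, and they form a recurrence property.*

*Proof.* The syntactic claims follow by inspection. By Lemma 1, a well-formed word is a model iff almost all rounds are clean or infinitely many are inconsistent. This implies that infinitely many rounds are clean or inconsistent. Conversely, if almost all rounds are consistent and infinitely many are clean, then almost all are clean by (1).

The set of well-formed words is the intersection of a closed set with $L(\mathsf{GF}\,\mathit{hd})$, so it is a recurrence property. Within this set, for each $t$, the condition that some round after $t$ is clean or inconsistent is witnessed by a finite prefix. Intersecting over all $t$ shows that $L(\phi_n)$ is a recurrence property. $\Box$

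## 4 Lower Bound on the Size of Graphs

The idea is to start from a model in which all rounds are clean and consistent. A small graph determines the value of each slot only up to a large subgroup, and large subgroups contain many 3-cycles. Equation (1) lets a 3-cycle move from round to round and stay inside these subgroups forever.

### 4.1 Loops and Subgroups

For each sort, fix a sequence $y$ of non-header frames whose product is $1$ and whose prefixes take every value in $\mathrm{Sym}(n)$. A *padded slot* of value $g$ consists of a header, then $y^{n!}$, then some frames with product $g$.

**Lemma 3.** *Suppose a finite path $\gamma$ in a Muller graph with $N\le n!$ nodes reads a padded slot of value $g$. Then there is a subgroup $H\le\mathrm{Sym}(n)$ of index at most $N$ with the following property. For every $h\in H$, some finite path with the same endpoints and the same set of edges as $\gamma$ reads a slot of the same sort and of value $hg$.*

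*Proof.* Cut the part of $\gamma$ that reads $y^{n!}$ at the frame boundaries. Regard the pieces, each with the frame it reads, as the arcs of an auxiliary graph on at most $N$ vertices. The resulting walk changes strongly connected component at most $N-1$ times. So some copy of $y$ is read inside one component. Let $q$ be the vertex at which this copy begins.

Let $H$ be the set of values of closed walks at $q$. It is a submonoid of a finite group, hence a subgroup. For each vertex $p$ of the component, fix a walk from $p$ to $q$, of value $f_p$. Every $x\in\mathrm{Sym}(n)$ is the value of a prefix of the chosen copy. If that prefix ends at $p$, then $xf_p\in H$. Thus the at most $N$ cosets $Hf_p^{-1}$ cover $\mathrm{Sym}(n)$.

The part of the slot before the chosen copy has value $1$. Inserting a closed walk of value $h$ at that point gives the required path. $\Box$

### 4.2 3-Cycles in Large Subgroups

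**Definition 4.** For $H\le\mathrm{Sym}(n)$, join two points of $[n]$ if some 3-cycle in $H$ moves both. The connected components are the *cells* of $H$. A cell is *large* if it has at least five points.

If $J\le H$, then every cell of $J$ lies in a cell of $H$. Part (ii) of the next lemma uses Bochert's classical argument [14].

**Lemma 4.** *Let $H\le\mathrm{Sym}(n)$.*

*(i) The 3-cycles supported in a given large cell all belong to $H$ and are conjugate in $H$.*

*(ii) If $H$ has index less than $m!$, then fewer than $8m$ points lie outside its large cells.*

*Proof.* (i) The alternating groups on two intersecting sets, each of size at least three, generate the alternating group on their union. Hence $H$ contains the alternating group of each cell. In an alternating group of degree at least five, all 3-cycles are conjugate.

(ii) Every set of $m$ points supports a nontrivial element of $H$, because two of its $m!$ permutations lie in the same coset of $H$.

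Suppose there are at least $2m$ cells, and let $D$ consist of one point from each of $2m$ of them. Choose a maximal subset $P\subseteq D$ that supports no nontrivial element of $H$. Then $|P|<m$, so $D\setminus P$ supports some $g\in H$ with $g\neq1$. Let $x$ be a point moved by $g$. By maximality, $P\cup\{x\}$ supports some $h\in H$ with $h\ne1$, and $h$ must move $x$.

The supports of $g$ and $h$ meet in exactly one point, so their commutator is a 3-cycle. It belongs to $H$ and is supported in $D$. This is impossible, since the points of $D$ lie in different cells. So there are fewer than $2m$ cells, and each cell that is not large has at most four points. $\Box$

We also need expanding permutations, which the usual random choice provides [15].

**Lemma 5.** *There are $g_1,\dots,g_{10}\in\mathrm{Sym}(n)$ such that $|Vg_1\cup\dots\cup Vg_{10}|\ge3n/4$ for every $V\subseteq[n]$ with $|V|\ge n/2$.*

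*Proof.* Choose the $g_j$ uniformly and independently. Fix $V$ and $W$ with $|V|\ge n/2$ and $|W|<3n/4$. The probability that $Vg_j\subseteq W$ is at most $(|W|/n)^{|V|}\le(3/4)^{n/2}$. There are at most $4^n$ pairs $(V,W)$, so the probability of failure is at most $4^n(3/4)^{5n}=(243/256)^n<1$. $\Box$

Fix such permutations, and put $m=\lfloor n/320\rfloor$.

**Lemma 6.** *Let $H_0,H_1,\dots$ be subgroups of $\mathrm{Sym}(n)$ of index at most $\kappa$, where $\kappa^3<m!$. Then there are 3-cycles $\pi_0,\pi_1,\dots$ such that, for every $t$:*

*(a) $\pi_t$ and $\pi_{t+1}$ belong to $H_t$;*

*(b) $\pi_t^{\,v}=\pi_t^{-1}$ for some $v\in H_t$;*

*(c) $\pi_{t+1}=\pi_t^{\,ug_j}$ for some $u\in H_t$ and some $j\le10$.*

*Proof.* Call a sequence $\pi_0,\dots,\pi_t$ of 3-cycles a *chain* if each $\pi_i$ is supported in a large cell of $H_i$ and, for each $i<t$, we have $\pi_{i+1}\in H_i$ and (c) holds at $i$. By Lemma 4(i), an infinite sequence whose prefixes are all chains satisfies (a)–(c). By König's lemma, it suffices to find chains of every length.

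Let $V_t$ be the union of those cells of $H_t$ that support the last member of some chain $\pi_0,\dots,\pi_t$. We prove by induction that $|V_t|\ge n/2$. The set $V_0$ is the union of all large cells of $H_0$, so $|V_0|>n-8m\ge n/2$.

For the induction step, put
$$J_j=(g_j^{-1}H_tg_j)\cap H_t\cap H_{t+1}\qquad(1\le j\le10).$$
Its index is at most $\kappa^3<m!$. We claim that if $x\in V_t$ and $xg_j$ lies in a large cell of $J_j$, then $xg_j\in V_{t+1}$.

Choose a 3-cycle $\pi'\in J_j$ that moves $xg_j$. It belongs to $H_t$, and its support lies in a large cell of $H_{t+1}$. The 3-cycle $\sigma=g_j\pi'g_j^{-1}$ belongs to $H_t$ and moves $x$. So $\sigma$ is supported in the cell of $H_t$ that contains $x$.

Since $x\in V_t$, that cell is large and supports the last member $\pi_t$ of a chain. Lemma 4(i) gives $u\in H_t$ with $\sigma=\pi_t^{\,u}$. Then $\pi'=\pi_t^{\,ug_j}$ extends the chain, which proves the claim.

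By Lemma 4(ii), fewer than $8m$ points lie outside the large cells of each $J_j$. With Lemma 5 we obtain
$$|V_{t+1}|\ \ge\ \Big|\bigcup_{j=1}^{10}V_tg_j\Big|-80m\ \ge\ \frac{3n}4-\frac n4\ =\ \frac n2.\qquad\Box$$

### 4.3 The Lower Bound

Write $\hat g_k=g_{\lceil k/2\rceil}$ for $1\le k\le20$. Let $w_n$ be the periodic word that repeats one round of padded slots with values
$$A_{t,k}=\hat g_k^{-1},\qquad B_{t,k}=1,\qquad C_{t,k}=\hat g_k,\qquad D_{t,k}=1.$$
All its rounds are clean, so $w_n\in L(\phi_n)$.

**Theorem 7.** *A Muller graph that accepts $w_n$ and accepts only models of $\phi_n$ has at least*
$$\big(\lfloor n/320\rfloor!\big)^{1/240}=2^{\Omega(n\log n)}$$
*nodes. In particular, this holds for every Muller graph that accepts exactly $L(\phi_n)$.*

*Proof.* Suppose the graph has $N$ nodes and $N^{240}<m!$. Then $N\le n!$. Fix an accepting path that reads $w_n$, and apply Lemma 3 to each slot.

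For each slot of sort $A_k$, replace the resulting subgroup $H$ by $\hat g_kH\hat g_k^{-1}$. Then let $H_t$ be the intersection of the 80 subgroups of round $t$. Its index is at most $N^{80}$. By Lemma 3 we can change the slots of round $t$, independently of one another, as follows:

- a slot of sort $B_k$ or $D_k$ can receive any value in $H_t$;
- a slot of sort $C_k$ can receive any value $u\hat g_k$ with $u\in H_t$;
- a slot of sort $A_k$ can receive any value $(u\hat g_k)^{-1}=(\hat g_k^{-1}u^{-1}\hat g_k)\,\hat g_k^{-1}$ with $u\in H_t$.

Each change keeps the endpoints and the edge set of a finite piece of the path. An edge is used infinitely often iff it occurs in infinitely many pieces. So the path remains accepting even if every slot is changed.

Apply Lemma 6 with $\kappa=N^{80}$. Fix $t$, and take $v,u,j$ as in (b) and (c). Define $u_1,\dots,u_{20}\in H_t$ by
$$u_{2j-1}=u_{2j}=vu,\qquad\text{and}\qquad u_{2i-1}=1,\ \ u_{2i}=v\quad\text{for }i\ne j.$$
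Group the factors of $\prod_{k=1}^{20}\pi_t^{\,u_k\hat g_k}$ in consecutive pairs. Pair $i\ne j$ contributes $(\pi_t\pi_t^{-1})^{g_i}=1$. Pair $j$ contributes $(\pi_t^{-2})^{ug_j}=\pi_t^{\,ug_j}$, because $\pi_t$ has order three. Hence
$$\prod_{k=1}^{20}\pi_t^{\,u_k\hat g_k}=\pi_{t+1}.\tag{2}$$

Now give round $t$ the values
$$C_{t,k}=u_k\hat g_k,\quad A_{t,k}=C_{t,k}^{-1},\quad B_{t,k}=\pi_t,\quad D_{t,k}=\pi_t^{-1}\ (k<20),\quad D_{t,20}=\pi_{t+1}^{-1}.$$
These changes are permitted, by (a). Make them for every $t$.

The resulting word is well formed and accepted. The equations of tests 1–3 hold by construction, and those of test 4 hold by (2). So every round is consistent. No round is clean, since $B_{t,1}$ is a 3-cycle. By Theorem 2 the word is not a model, a contradiction. $\Box$

### 4.4 Consequences for PFGs

Theorem 11 of [1] asserts that a Kripke structure $M$ satisfies $\psi$ iff the product of $M$ with the PFG of $\neg\psi$ contains no $\nu$-path.

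**Corollary 8.** *Suppose a graph with $2^{O(|\phi|)}$ nodes is assigned to each guarded formula $\phi$, and $\nu$-paths are defined by any condition on the set of its edges that occur in the loop. Then, for all large $n$, the assertion fails for $\psi=\neg\phi_n$ and some structure $M$ with a single path. This remains true if loops in the product are required to be simple.*

*Proof.* By Theorem 7, the graph of $\phi_n$ does not accept exactly $L(\phi_n)$ when $n$ is large. Two distinct $\omega$-regular languages differ on an ultimately periodic word $w$.

If $w$ is a rejected model, let $M$ be a lasso spelling $w$. Then $M$ violates $\psi$, but the product has no $\nu$-path.

If $w$ is an accepted non-model, it is accepted along an ultimately periodic path. Choose a stem length and a period common to the word and this path. Let $M$ spell $w$ with one state for each step of the stem and period. Then $M$ satisfies $\psi$, but the product has a $\nu$-path with a simple loop. $\Box$

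*Remarks.* Theorem 7 is optimal up to the constant in the exponent, which we have not tried to improve. A guarded formula of bounded index translates to an alternating parity automaton with $O(|\phi|)$ states, and hence to a Büchi automaton with $2^{O(|\phi|\log|\phi|)}$ states [16], [17].

Some alternation is necessary for the theorem. Alternation-free guarded formulas have Büchi automata with $2^{O(|\phi|)}$ states by [18].

## 5 Decision Procedure for Recurrence Properties

In this section, $\phi$ has index $d$, and $M=(S,S_0,R,I)$ is a Kripke structure with initial states $S_0$, a total transition relation $R$ and labelling $I$. Labels are restricted to the propositions of $\phi$. We decide whether some word of $M$ satisfies $\phi$. The procedure escapes Theorem 7 because it needs to find only one model, and may ignore models such as $w_n$.

### 5.1 Goals

Order the priorities by their worth to Eve:
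$$\cdots\prec3\prec1\prec0\prec2\prec4\prec\cdots.$$
We use two elementary facts. The map $c\mapsto\max(c,c')$ is monotone for $\preceq$. Also, a winning sequence of priorities remains winning if its entries are increased in the order $\preceq$.

The game on a finite word $u$ starts at some $(q,0)$ and stops at a literal or on first reaching a position $(q',|u|)$. In the second case its *outcome* is $(q',c')$, where $c'$ is the largest priority seen before that position, or $0$ if there is none. By guardedness, all plays are finite.

**Definition 5.** A *goal* is a set $T\subseteq Q\times\{0,\dots,d\}$ that is $\preceq$-upward closed in its second component. The goal $uT$ consists of the pairs $(q,c)$ such that, from $(q,0)$ on $u$, Eve can force a true literal or an outcome $(q',c')$ with $(q',\max(c,c'))\in T$.

There are $\Gamma=(d+2)^{|\phi|}$ goals, and $(uv)T=u(vT)$. We write $u\equiv v$ if $uT=vT$ for all goals $T$. The *image* of $u$ is the set of all goals $uT$, and its size is the *rank* of $u$.

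For $Z\subseteq Q$, define $uZ\subseteq Q$ by $u(Z\times\{0,\dots,d\})=uZ\times\{0,\dots,d\}$. Then $\tau(uw)=u\,\tau(w)$.

**Lemma 9.** *If $u_i\equiv v_i$ are nonempty words for all $i$, then $\tau(u_0u_1\cdots)=\tau(v_0v_1\cdots)$. For a nonempty word $e$, the type $\tau(e^\omega)$ can be computed from the map $T\mapsto eT$ in time $\Gamma^{O(1)}$.*

*Proof.* Consider the following game. In stage $i$, at node $q$, Eve names a goal $T$ with $(q,0)\in u_iT$. Adam picks $(q',c)\in T$. The stage has priority $c$, and the next stage starts at $q'$. A player who cannot move loses, and infinite plays are decided by the parity condition.

Eve wins this game from $q$ iff $q\in\tau(u_0u_1\cdots)$. Indeed, given a winning strategy in the evaluation game, she names the upward closure of the outcomes that it allows on $u_i$. Adam's choice is $\succeq$ an actual outcome with the same node, and she continues the simulated play from that outcome. Conversely, each goal she names comes with a strategy on $u_i$, and she treats its actual outcome as Adam's choice.

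The new game depends only on the maps $T\mapsto u_iT$, which proves the first claim. If every $u_i$ is $e$, it is a finite parity game with $\Gamma^{O(1)}$ vertices. Parity games with $k$ vertices and priorities at most $d$ can be solved in time polynomial in $k+2^d$ [19], and $2^d\le\Gamma$. $\Box$

### 5.2 Product Graph

**Definition 6.** The graph $P$ has the nodes $(s,Z)\in S\times2^Q$. For each $(s,s')\in R$ and each $Z'\subseteq Q$, it has an edge from $(s,I(s)Z')$ to $(s',Z')$, labelled $I(s)$. A node $(s,Z)$ is *initial* if $s\in S_0$ and $q_0\in Z$.

If a path from $(s,Z)$ to $(s',Z')$ has label $x$, then $Z=xZ'$. By a *loop* at a node we mean the label of a nonempty closed path at that node.

Let $C$ be a strongly connected component (SCC) of $P$ that contains an edge, and let $v\in C$. Algorithm 1 merges pairs of goals for as long as this is possible.

**Algorithm 1** MinLoop($C,v$)

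1. Let $e$ be the label of a simple cycle through $v$.
2. While there are distinct goals $T,T'$ in the image of $e$ and a loop $y$ at $v$ with $yT=yT'$, take a shortest such $y$ and replace $e$ by $ye$.
3. Return $e$.

**Lemma 10.** *MinLoop returns a loop of least rank among the loops at $v$. It runs in time $|E_C|\cdot\Gamma^{O(1)}$, where $E_C$ is the set of edges of $C$.*

*Proof.* Each iteration lowers the rank, so there are fewer than $\Gamma$ iterations. On termination, every loop $y$ at $v$ is injective on the image of $e$. Hence the rank of $y$ is at least that of $e$.

To find $y$, form the graph with an edge $(v_1,aT,aT')\to(v_2,T,T')$ for every edge $v_1\to v_2$ of $C$ labelled $a$ and all goals $T,T'$. Search it breadth first from the nodes $(v,T,T)$. This graph has $|E_C|\Gamma^2$ edges, which also bounds the length of $y$. $\Box$

### 5.3 The Search Algorithm

**Algorithm 2** RecSearch($M,\phi$)

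1. Build $P$ and compute its SCCs.
2. For each SCC $C$ that contains an edge:
   - choose any node $v=(s,Z)$ of $C$;
   - let $e=$ MinLoop($C,v$);
   - flag the node $(s,\tau(e^\omega))$.
3. Answer yes iff a flagged node is reachable from an initial node.

The node flagged for $C$ need not belong to $C$.

**Theorem 11.** *If RecSearch answers yes, then some word of $M$ satisfies $\phi$. The converse holds if $L(\phi)$ is a recurrence property.*

*Proof.* ($\Rightarrow$) Let a path with label $x$ lead from an initial node $(s_0,Z_0)$ to a flagged node $(s,\tau(e^\omega))$. Then $q_0\in Z_0=\tau(xe^\omega)$, and $xe^\omega$ is a word of $M$.

($\Leftarrow$) Take a path of $M$ whose word satisfies $\phi$, and annotate each state with the type of the suffix that starts there. This gives a path of $P$ from an initial node, which eventually stays in one SCC $C$. Let $v=(s,Z)$ and $e$ be the node and loop chosen for $C$.

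Let $x$ label a path from that initial node to $v$, so that $q_0\in xZ$. By going from $v$ to the annotated path and then following it, we obtain an infinite path in $C$ whose label $z$ has type $Z$. Every loop $y$ at $v$ satisfies $yZ=Z$. Therefore
$$xyz\in L(\phi)\quad\text{for every loop }y\text{ at }v.\tag{3}$$

Let $f$ be a positive power of $e$ with $ff\equiv f$. It also has least rank. For any loop $y$ at $v$, the image of $fyf$ is contained in that of $f$, and so equals it. Since $fyf\equiv(fyf)f$, the word $fyf$ permutes the image of $f$. Hence
$$(fyf)^k\equiv f\quad\text{for some }k\ge1.\tag{4}$$

Write $L(\phi)=\bigcap_{i\ge1}O_i$ with each $O_i$ open. We construct loops $y_1,y_2,\dots$ at $v$. Given $y_1,\dots,y_{i-1}$, the word $xy_1\cdots y_{i-1}fz$ lies in $O_i$ by (3). So there is a prefix $z'$ of $z$ such that all extensions of $xy_1\cdots y_{i-1}fz'$ lie in $O_i$. Extend $z'$ to a loop $y$ at $v$, and put $y_i=(fyf)^k$ with $k$ as in (4). Then $y_i$ begins with $fz'$, and $y_i\equiv f$.

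The word $xy_1y_2\cdots$ lies in every $O_i$, so it is a model. By Lemma 9, $\tau(y_1y_2\cdots)=\tau(f^\omega)=\tau(e^\omega)$. Thus $q_0\in x\,\tau(e^\omega)$. Annotating the path of $M$ that underlies $x$ backwards from $\tau(e^\omega)$ gives a path in $P$ from an initial node to the flagged node. $\Box$

### 5.4 Complexity Issues

**Lemma 12.** *RecSearch runs in time $|R|\cdot(d+2)^{O(|\phi|)}$ on a random access machine.*

*Proof.* There are at most $2^{|\phi|}\le\Gamma$ letters, and their actions on goals can be tabulated in time $\Gamma^{O(1)}$. The graph $P$ has $|R|\cdot2^{|\phi|}$ edges. Its SCCs and the final reachability test take linear time. By Lemmas 9 and 10, an SCC $C$ costs $|E_C|\cdot\Gamma^{O(1)}$. Summing over all $C$ gives the bound. $\Box$

**Theorem 13.** *Let $\phi$ be a closed guarded formula of index $d$.*

*(i) Under the promise that $L(\phi)$ is a recurrence property, satisfiability of $\phi$ is decidable in time $(d+2)^{O(|\phi|)}$.*

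*(ii) Under the promise that $L(\phi)$ is a persistence property, whether all words of $M$ satisfy $\phi$ is decidable in time $|R|\cdot(d+2)^{O(|\phi|)}$.*

*Proof.* Apply Theorem 11 and Lemma 12. For (i), let $M$ have one state for each letter, with all states initial and all transitions present. For (ii), use $\neg\phi$, whose index is at most $d+1$. $\Box$

For obligation properties the dependence on $d$ disappears, and simple cycles suffice.

**Theorem 14.** *Let $\phi$ be a closed guarded formula of any index that is promised to define an obligation property. Then satisfiability is decidable in time $2^{O(|\phi|)}$, and model checking in time $|R|^{O(1)}\cdot2^{O(|\phi|)}$.*

*Proof.* In RecSearch, let $e$ label any simple cycle through $v$. Compute $\tau(e^\omega)$ directly from the evaluation game, folded to $|\phi|\cdot|e|$ vertices. By [19], the total time is polynomial in $|R|\cdot2^{|\phi|}$. Positive answers are correct as before.

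Suppose some word of $M$ satisfies $\phi$. Take $C$, $v$ and $x$ as in the proof of Theorem 11. In the compact space of infinite paths of $C$ from $v$, consider the paths whose label $w$ satisfies $xw\in L(\phi)$. By (3), this set is dense. Both it and its complement are countable intersections of open sets, so by Baire's theorem the complement is not dense.

Hence some finite path has all its extensions in the set. Extend it to a loop $y$ at $v$. Then $xye^\omega\in L(\phi)$, and backward annotation along $xy$ shows that the flagged node is reachable. Obligation properties are closed under complement, so both claims follow as in Theorem 13. $\Box$

## 6 Related Work

Michel [7] proves the factorial lower bound for Büchi complementation, and Löding [8] extends it to other acceptance conditions. Yan [9] sharpens it to about $(0.76n)^n$ and covers Muller automata. We follow Yan in altering a run while preserving what it visits infinitely often. The gates in Lemma 1 force an ordering of threads, in the spirit of these examples and of the rankings of Kupferman and Vardi [20].

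Boker and Kupferman [10] translate nondeterministic Büchi and parity automata to deterministic co-Büchi automata with $2^{O(n)}$ states, whenever such a translation exists. By duality, a universal parity automaton for a recurrence property has a deterministic Büchi automaton of that size. So the hard complement languages of [7]–[9] are not recurrence properties for large $n$.

Theorem 7 shows that this saving does not extend from universal to alternating automata. It fails with three priorities, over a fixed alphabet, and with a nondeterministic Muller automaton as the target. We know of no earlier superexponential lower bound for this translation on recurrence properties.

Section 5 combines several known ideas. Goals resemble the claims in Walukiewicz's reduction of pushdown games [21]. Merging pairs is the standard way to compute reset words [22]. Judging an SCC by its typical paths is familiar from probabilistic verification [23] and from its topological counterpart, studied by Varacca and Völzer [24].

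## 7 Conclusion

For guarded $\nu$TL formulas of alternation depth two that define recurrence properties, satisfiability is decidable within the time bound $2^{O(|\phi|)}$ claimed in [1]. Yet the worst-case number of nodes in a Muller graph for their models is $2^{\Theta(|\phi|\log|\phi|)}$. On this class, that time bound cannot be reached by building an exact PFG or any other equivalent nondeterministic automaton.

Two cases remain open. We do not know whether the lower bound extends to obligation properties. Also, $\phi_n$ contains both a $\mu\nu$ and a $\nu\mu$ alternation, and we do not know whether the bound holds for recurrence formulas of index one.
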